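\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Nonnegative Task Weights in Large Dimensional Multi-task Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how far tuning can improve the multi-task semi-supervised classifier of L\'eger and Couillet, which couples tasks through nonnegative weights and leaves all signs to optimized label values. We construct Gaussian mixture tasks and compute the limit of the smallest error over all such weights, labels, regularization levels and decision thresholds. In one regime this error is that of supervised learning, and may equal $1/2$, while the same classifier with signed weights does as well as an oracle that knows the class means. For any $T$ tasks with scarce labels, nonnegativity multiplies the sample size needed to beat random guessing by at most $\sqrt T$, and we show that this order is attained. The lower bounds rest on two inequalities for the entrywise product of a Green function with the Gram matrix of a random frame.
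\end{abstract}

\section{Introduction}

In large dimension, standard graph regularization gains almost nothing from unlabeled data \cite{mai18}, a defect that is repaired by centering the similarity matrix \cite{mai21}. Multi-task methods suffer from negative transfer, which is repaired by optimizing the numerical values given to the labels \cite{tio20}. L\'eger and Couillet \cite{lc} combine the two remedies in one linear classifier. Their tasks interact through a matrix $\Lambda\in[0,1]^{T\times T}$, set to the absolute cosines between the discriminant directions, and the signs of the correlations are handled by the labels. They report that optimizing $\Lambda$ over $[0,1]^{T\times T}$ brings little, and that with two tasks the error is very close to the Bayes risk of \cite{nc}.

We show that this division of work between weights and labels fails for many tasks, and we measure the loss.
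\begin{itemize}
\item We give tasks on which the best error over \emph{all} nonnegative weights and all labels has an explicit limit. When each task has few samples relative to the dimension, unlabeled data are again useless, although signed weights turn the same data into oracle performance (Theorem~\ref{th:error}).
\item In the worst case over $T$ tasks, nonnegativity multiplies the sample size required with scarce labels by a factor of exact order $\sqrt T$ (Theorem~\ref{th:price}).
\end{itemize}

The phenomenon is specific to unlabeled data, since in the supervised case a method with optimized labels already attains the Bayes risk \cite{tio21,nc}. The use of signed couplings is not new. They are learned in \cite{zy}, and optimal spectral methods for correlated spiked matrices have recently been obtained for two views in \cite{dhl} and for several Wigner views in \cite{ysl}. The operator of \cite{ysl} is built from the signed Gram matrix of the signals, and its threshold involves the entrywise square of that matrix, as ours does for signed weights. Our contribution concerns nonnegative weights, for which we know of no earlier lower bound uniform over the hyperparameters.

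Section~\ref{sec:model} describes the model. Section~\ref{sec:results} gives the example and its optimal error, Section~\ref{sec:scarce} the worst-case price, and Section~\ref{sec:limits} the scope of the results. Proofs are in the appendices.

We write $\odot$ for the entrywise product, $D_g$ for the diagonal matrix with diagonal $g$, $\|\cdot\|$ for the Euclidean and operator norms, and $\cQ$ for the standard Gaussian tail function. Inequalities between vectors or matrices are entrywise. The letter $K$ denotes a constant that may change from line to line and is absolute unless stated otherwise.

\section{Model and assumptions}
\label{sec:model}

We work in the balanced Gaussian case of the model of \cite{lc}.

\begin{assumption}[Data]
\label{as:data}
All samples are independent. Task $t\in\{1,\dots,T\}$ has $n$ samples, and its two classes have laws $\mathcal N(\pm\mu_t,I_p)$ with $\mu_t\neq0$. In each task, $n_\ell$ samples are labeled. The labeled and the unlabeled samples are both split evenly between the classes.
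\end{assumption}

\begin{assumption}[Growth rate]
\label{as:growth}
As $p\to\infty$, the Gram matrix $M=(\mu_t^\top\mu_s)_{t,s\le T}$ is fixed, $n/p\to\gamma>0$ and $n_\ell/n\to\eta\in(0,1)$.
\end{assumption}

Let $\mathring X_t\in\R^{p\times n}$ contain the samples of task $t$, centered by their empirical mean. The label vector $y\in\R^{Tn}$ equals $b_t\pm a_t$ on the labeled samples of class $\pm$ in task $t$, and $0$ on unlabeled samples. The reals $a_t,b_t$ are arbitrary. For a symmetric $\Lambda\in\R^{T\times T}$, the scores of \cite{lc} are
\begin{equation}
\label{eq:algo}
f=(I-W)^{-1}y,\qquad W_{ts}=\frac{\Lambda_{ts}}p\,\mathring X_t^\top\mathring X_s ,
\end{equation}
and a sample is classified by comparing its score with a threshold. We have absorbed the regularization parameter $\alpha$ into the weights, so our $\Lambda$ is the matrix $\Lambda/(\alpha T)$ of \cite{lc}. The condition imposed there to make the underlying problem convex becomes $\|W\|<1$.

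\begin{definition}
The matrix $\Lambda$ is \emph{admissible} if, for some $\xi>0$, $\|W\|\le1-\xi$ with probability tending to one. We let $\varepsilon^t_\pm$ be the infimum, over admissible $\Lambda$, label values and thresholds, of the limiting probability of misclassifying a randomly chosen unlabeled sample of task $t$. We let $\varepsilon^t_+$ be the same infimum restricted to $\Lambda\ge0$.
\end{definition}

The hyperparameters may depend on $M,\gamma,\eta$ and on the target $t$. Thus $\varepsilon_+^t$ is the result of a perfect optimization of the method of \cite{lc}, including the optimization of $\Lambda$ over $[0,1]^{T\times T}$.

\begin{remark}
\label{rm:two}
For $\varsigma\in\{\pm1\}^T$, replacing $(\Lambda,a,b)$ by $(D_\varsigma\Lambda D_\varsigma,D_\varsigma a,D_\varsigma b)$ multiplies the scores of task $t$ by $\varsigma_t$. With two tasks, the labels can therefore absorb the sign of the only coupling between tasks. This is the case tested in \cite{lc}.
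\end{remark}

\section{Main results}
\label{sec:results}

We start from the limiting law of the scores. It is the counterpart of the main theorem of \cite{lc}, written as a system of equations. We include a proof because $\Lambda$ may be indefinite here.

\begin{proposition}
\label{pr:law}
Under Assumptions~\ref{as:data} and~\ref{as:growth}, let $\Lambda$ be admissible. There are a symmetric matrix $A$ and numbers $g_t>0$, $\phi_t\ge0$, $\sigma_t\geq0$, $m_t$, $h_t$ such that
\begin{align}
g_t&=1+A_{tt}g_t,\qquad A=\Lambda+\gamma AD_g\Lambda, \label{eq:A}\\
m_t&=\gamma g_t(\eta a_t+h_t),\qquad h=(A\odot M)m, \label{eq:m}\\
\sigma_t^2&=\Big\|\sum_sA_{ts}m_s\mu_s\Big\|^2+\sum_sA_{ts}^2\phi_s, \label{eq:sigma}\\
\phi_t&=\gamma g_t^2\big[\eta(a_t+h_t)^2+(1-\eta)h_t^2+\eta(1-\eta)b_t^2+\sigma_t^2\big], \label{eq:phi}
\end{align}
and the score of an unlabeled sample of class $\pm$ in task $t$ converges in law to
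\[
\mathcal N\big(\eta b_t(1-g_t)\pm g_th_t,\ g_t^2\sigma_t^2\big).
\]
If $\Lambda\ge0$, then $A\ge0$.
\end{proposition}

With the best threshold and the best global sign of the labels, the error is $\cQ(\sqrt{q_t})$, where $q_t=h_t^2/\sigma_t^2$. If $\sigma_t=0$, the unlabeled scores of task $t$ vanish identically (Appendix~\ref{ap:norm}) and we set $q_t=0$. By \eqref{eq:m} and \eqref{eq:sigma}, $q_t\le M_{tt}$, which is the value obtained by an oracle that knows $\mu_t$.

Our example has $T=kd$ tasks, whose directions form $k$ orthonormal bases of one $d$-dimensional subspace. Put
\[
\rho=\sqrt{(\log T)/d},\qquad \delta=(k/d)^{1/4}.
\]

\begin{lemma}
\label{lm:frame}
Let $2\le k\le d$ and $U=[O_1,\dots,O_k]$, where the $O_j$ are independent Haar orthogonal $d\times d$ matrices. Let $C=U^\top U$ and $C_0=C-I$. With probability at least $0.9$, for all $t,s$ and all $u\in\R^T$,
\begin{align}
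|(C_0)_{ts}|&\le K\rho, \label{eq:F1}\\
\|Uu\|&\le K(\|u\|+\rho\|u\|_1), \label{eq:F2}\\
|u^\top C_0u|&\le K\delta\big(\|u\|^2+T^{-1/6}\|u\|_{6/5}^2\big). \label{eq:F3}
\end{align}
\end{lemma}

We fix such a $U$ and a signal strength $\lambda>0$, and call the tasks with $M=\lambda C$ the \emph{frame tasks}. Note that $C_{tt}=1$ and $C^2=kC$. In particular $\sum_sC_{ts}^2=k$ and $\sum_sC_{ts}\mu_s=k\mu_t$.

\begin{theorem}
\label{th:error}
Fix $\lambda>0$ and consider a sequence of frame tasks with
\[
\frac{k\log^4d}{d}\to0,\qquad \gamma\to\gamma_0\in[0,\infty),\qquad k\gamma\to\infty,\qquad k\gamma\eta\to\ell\in[0,\infty).
\]
The following limits hold uniformly in the target $t$.
\begin{enumerate}
\item[(i)] $\varepsilon_\pm^t\to\cQ(\sqrt\lambda)$. This is achieved with $\Lambda$ proportional to $C$ and labels $\pm1$.
\item[(ii)] If $\gamma_0\lambda^2<1$, then $\varepsilon_+^t\to\cQ(\sqrt{q_+})$, where $q_+$ is the unique solution in $[0,\lambda)$ of
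\begin{equation}
\label{eq:qplus}
\frac{q}{\lambda(\lambda-q)}=\frac{\ell}{1-\gamma_0\lambda^2}+\frac{\gamma_0\,q}{1+q}.
\end{equation}
\item[(iii)] If $\gamma_0\lambda^2\ge1$ and $\ell>0$, then $\varepsilon_+^t\to\cQ(\sqrt\lambda)$.
\end{enumerate}
\end{theorem}

The numbers $k\gamma$ and $k\gamma\eta$ count all samples and all labeled samples, in units of $dp$. When $\gamma_0=0$, equation \eqref{eq:qplus} gives
\[
q_+=\frac{\lambda^2\ell}{1+\lambda\ell}.
\]
This is the value that the Bayes formula of \cite{nc} assigns to the labeled samples alone. In that regime no nonnegative tuning draws any benefit from the unlabeled samples, although they suffice to reach the oracle error. For $\lambda=4$ and $\ell=0.01$, the limiting errors are about $35\%$ with nonnegative weights and $2.3\%$ with signed weights. For $\ell=0$ they are $50\%$ and $2.3\%$.

The proof also identifies an asymptotically optimal nonnegative tuning. Each source task is treated separately and is joined to the target by a very small weight. The factor $1/(1-\gamma_0\lambda^2)$ in \eqref{eq:qplus} is the gain of each source from its own unlabeled data, and the last term is the gain of the target from its own. Couplings between sources bring nothing more.

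The reason can be read from \eqref{eq:A}. If $\Lambda\ge0$, then $I+\gamma D_gA=\sum_{j\ge0}(\gamma D_g\Lambda)^j$ is, up to a diagonal similarity, the Green function of a killed random walk on the tasks. By \eqref{eq:m}, unlabeled data of different tasks cooperate only if this matrix correlates with $C_0$. The noise equations \eqref{eq:sigma}--\eqref{eq:phi} force a long walk to spread over many tasks, and such a walk forgets the direction from which it started. Lemmas~\ref{lm:green1} and~\ref{lm:green2} make this precise.

\section{Scarce labels}
\label{sec:scarce}

We now ask how many samples nonnegativity can cost on arbitrary tasks.

\begin{definition}
The \emph{critical ratio} of nonnegative weights is
\[
\gamma_+(M)=\inf\Big\{\gamma>0:\ \liminf_{\eta\to0}\,\min_t\varepsilon_+^t<\tfrac12\Big\}.
\]
The critical ratio $\gamma_\pm(M)$ is defined in the same way from $\varepsilon_\pm^t$.
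\end{definition}

\begin{theorem}
\label{th:price}
\begin{enumerate}
\item[(i)] For any $T$ tasks, $\ \|M\odot M\|^{-1}\le\gamma_\pm\le\gamma_+\le\sqrt T\,\gamma_\pm$.
\item[(ii)] For the frame tasks,
\[
\gamma_\pm=\frac1{k\lambda^2},\qquad
\frac{\max\{0,\,1-K(1+\lambda)\delta\}^2}{\lambda^2}\le\gamma_+\le\frac1{\lambda^2}.
\]
\item[(iii)] For every $\lambda>0$ there is $c_\lambda>0$ such that, for every $T$,
\[
c_\lambda\sqrt T\le\sup_{M:\ M_{11}=\dots=M_{TT}=\lambda}\ \frac{\gamma_+(M)}{\gamma_\pm(M)}\le\sqrt T .
\]
\end{enumerate}
\end{theorem}

The value $1/\lambda^2$ is the usual spectral threshold of a single task \cite{bbp}. As long as $T=o(d^2)$, no nonnegative $\Lambda$ lowers it by a fixed percentage, whereas signed weights divide it by $T/d$. The upper bound in (i) uses only two elementary strategies, separate learning ($\Lambda\propto I$) and complete pooling ($\Lambda\propto\mathbf1\mathbf1^\top$). In the worst case, the whole nonnegative family thus improves on the better of these two by at most a constant factor.

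\section{Limitations}
\label{sec:limits}

\subsection{Asymptotic regime}
The dimension $p$ tends to infinity first, with fixed hyperparameters, and $T$ grows afterwards. The infima allow any positive margin in the condition $\|W\|<1$. They do not cover a margin that vanishes with $p$, nor the use of \eqref{eq:algo} with $\|W\|>1$. Constants are not optimized, so the theorems do not say how many tasks are needed to see the gap in practice.

\subsection{Scope of the upper bound}
Theorem~\ref{th:price}(i) concerns the sample size at which some task is classified better than by chance. We do not prove that a factor $O(\sqrt T)$ suffices to match every error level on every target.

\section{Concluding remarks}

Optimized labels supply one sign per task, while sharing unlabeled data may require one sign per pair of tasks. No refinement of the rule for choosing $\Lambda$ within $[0,1]^{T\times T}$ can make up the difference. On our example the repair keeps the classifier linear and its objective convex: it is enough to drop the absolute value from the cosine rule of \cite{lc} and retune $\alpha$.

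\appendices

\section{Proof of Proposition~\ref{pr:law}}
\label{ap:law}

Vectors that are constant on each task lie in the kernel of $W$. The corresponding component of $y$ adds $\eta b_t+o(1)$ to the scores of task $t$. We remove it, identify $\mathbf1^\perp$ with $\R^{n-1}$, and divide $y$ and $f$ by $\sqrt p$. Let $v$ be the vector of class signs divided by $\sqrt p$. Then
\[
X_t:=\mathring X_t/\sqrt p=\mu_tv^\top+N_t,
\]
where the $N_t$ have independent $\mathcal N(0,1/p)$ entries, and
\begin{equation}
\label{eq:ip}
\|v\|^2\to\gamma,\qquad v^\top y_t\to\gamma\eta a_t,\qquad \|y_t\|^2\to\gamma\eta\big(a_t^2+(1-\eta)b_t^2\big).
\end{equation}
Let $X$ and $N$ be block diagonal with blocks $X_t$ and $N_t$, and let $L=z\Lambda\otimes I_p$. Define the formal power series in $z$
\[
Q=(I-X^\top LX)^{-1},\quad V=LXQ,\quad \tilde Q=L+VX^\top L,\quad f=Qy,\quad w=Vy .
\]
The quantities of the proposition will be the limits at $z=1$ of
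\[
A_{ts}=\tfrac1p\tr\tilde Q_{ts},\quad g_t=\tfrac1n\tr Q_{tt},\quad m_t=v^\top f_t,\quad h_t=\mu_t^\top w_t,\quad \phi_t=f_t^\top f_t,\quad \sigma_t^2=w_t^\top w_t .
\]

\subsection{Coefficientwise limits}
Write $\simeq$ when each coefficient of the difference tends to zero in probability. Each coefficient of the scalar series used here is a finite sum of normalized traces or bilinear forms of products of $N$, $N^\top$ and bounded deterministic matrices. Its value and the norm of its gradient are bounded by a polynomial in $\|N\|$. It therefore has bounded moments and, by the Gaussian Poincar\'e inequality, variance $O(1/p)$.

Differentiation with respect to $X$ gives
\[
dQ=Q\,dX^\top V+V^\top dX\,Q,\qquad dV=\tilde Q\,dX\,Q+V\,dX^\top V .
\]
For deterministic vectors $u,u'$ of bounded norm, Gaussian integration by parts and the variance bound then give
\begin{align*}
\tfrac1p\tr(N_t^\top V_{st})&\simeq\gamma g_tA_{st},&
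u^\top N_tf_t&\simeq\gamma g_t\,u^\top w_t,\\
w_t^\top N_tu'&\simeq A_{tt}\,f_t^\top u',&
w_s^\top N_tf_t&\simeq A_{st}\phi_t+\gamma g_t\,w_s^\top w_t .
\end{align*}
The omitted terms are, in order, $p^{-2}\tr(V_{st}^\top V_{tt})$, $p^{-1}u^\top V_{tt}f_t$, $p^{-1}w_t^\top V_{tt}u'$ and $p^{-1}(w_t^\top V_{st}+w_s^\top V_{tt})f_t$. Their coefficients have expectation $O(1/p)$.

Insert the first relation into $Q=I+X^\top V$ and into the definition of $\tilde Q$. The rank-one parts of the $X_t$ do not affect normalized traces, so
\[
g_t\simeq1+A_{tt}g_t,\qquad A\simeq z\Lambda+z\gamma AD_g\Lambda,\qquad\text{hence}\quad A\simeq(I-z\gamma\Lambda D_g)^{-1}z\Lambda .
\]
Insert the other three into $w_t=z\sum_s\Lambda_{ts}(m_s\mu_s+N_sf_s)$ and $f_t=y_t+h_tv+N_t^\top w_t$. This gives
\begin{align}
u^\top w_t&\simeq\sum_sA_{ts}m_s\,u^\top\mu_s,&
w_r^\top w_t&\simeq\sum_sA_{ts}\big(m_s\,\mu_s^\top w_r+A_{rs}\phi_s\big),\label{eq:w}\\
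f_t^\top u'&\simeq g_t(y_t+h_tv)^\top u',&
\phi_t&\simeq g_t^2\big(\|y_t+h_tv\|^2+\gamma\sigma_t^2\big).\label{eq:f}
\end{align}
With \eqref{eq:ip}, these are \eqref{eq:A}--\eqref{eq:phi} for $z\Lambda$. As $A$ has no constant term, the equations determine the coefficients recursively. By induction, all coefficients converge to those of the unique formal solution. If $\Lambda\ge0$, the recursion makes all coefficients of $A$ and $g$ nonnegative. So far we have not used admissibility, and \eqref{eq:w}--\eqref{eq:f} hold for any deterministic $y$ of bounded norm.

\subsection{Summation and law of the scores}
If $\Lambda$ is admissible, then with probability tending to one $\|W\|\le1-\xi$ and $\|X\|$ is bounded. On this event the coefficient of $z^j$ in each series is $O((j+1)(1-\xi)^j)$, uniformly in $p$. We may therefore sum the limits at $z=1$. The eigenvalues of $Q$ exceed $1/2$, so $g_t>0$.

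Let $\mathcal V\subset\mathbf1^\perp$ consist of the vectors that are constant on each of the four groups of task $t$ (two classes, labeled or not). By \eqref{eq:f}, the projection of $f_t$ on $\mathcal V$ is $g_t(y_t+h_tv)+o(1)$, and the remainder has squared norm $\gamma g_t^2\sigma_t^2+o(1)$. The law of $X_t$ is invariant under right multiplication by orthogonal maps fixing $\mathcal V$ pointwise, and these maps fix $y_t$. Hence the remainder is uniformly distributed on a sphere of $\mathcal V^\perp$, given its norm. After multiplication by $\sqrt p$, its entry at any given sample converges in law to $\mathcal N(0,g_t^2\sigma_t^2)$. The centered label of an unlabeled sample tends to $-\eta b_t$, which gives the stated mean. \qed

\section{Proof of Lemma~\ref{lm:frame}}

We compare Haar and Gaussian matrices through the polar decomposition, a standard device (see \cite{tropp} for a close variant). Let $Z=[Z_1,\dots,Z_k]$ have independent $\mathcal N(0,1/d)$ entries and write $Z_j=O_jS_j$. Then $O_j$ is Haar distributed and independent of $S_j$. Moreover $\E S_j^2=I$, $\E S_j^4=(2+1/d)I$ and $\E S_j=cI$, with $c^2\ge1/3$ by H\"older's inequality. Thus
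\begin{equation}
\label{eq:polar}
\E[Z^\top Z-I\mid U]=c^2C_0 .
\end{equation}
Let $B_r$ be the unit ball of $\ell_r^T$. Let $\mathcal S\subset B_2$ be symmetric and contain a unit vector, and let $w=\E\sup_{u\in\mathcal S}\langle\mathcal N(0,I),u\rangle\ge1/2$. By \cite[Theorem~1.4]{lmpv}, for all $\tau\ge0$, with probability at least $1-e^{-\tau^2}$,
\[
\sup_{u\in\mathcal S}\big|\|Zu\|-\|u\|\big|\le K(w+\tau)/\sqrt d .
\]
Integrating this bound and applying Jensen's inequality to \eqref{eq:polar} gives
\[
\E\sup_{u\in\mathcal S}|u^\top C_0u|\le K\big(w/\sqrt d+w^2/d\big).
\]
Take for $\mathcal S$ the sets $B_1$, $B_2\cap\rho^{-1}B_1$ and $B_2\cap T^{1/12}B_{6/5}$. By duality their widths are at most $K\sqrt{\log T}$, $K\sqrt d$ and $KT^{1/12+1/6}$. Since $\rho,\delta\le1$, Markov's inequality bounds the three suprema by $K\rho$, $K$ and $K\delta$, simultaneously with probability $0.9$. The first bound, at the average of two coordinate vectors, gives \eqref{eq:F1}. The other two give \eqref{eq:F2} and \eqref{eq:F3} by homogeneity. \qed

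\section{Weights proportional to a projection}

\begin{lemma}
\label{lm:proj}
Let $\Pi$ be symmetric with unit diagonal and $\Pi^2=\omega\Pi$. Put $\theta=\|\Pi\odot M\|$ and
\[
c(\beta)=\frac{\beta}{(1+\beta)(1+\gamma\omega\beta)} .
\]
\begin{enumerate}
\item[(a)] If $\beta\ge0$, $\gamma\omega\beta^2<1$ and $\gamma\theta\beta<1$, then $\Lambda=c(\beta)\Pi$ is admissible, with $g_t=1+\beta$ and $A=\frac\beta{1+\beta}\Pi$.
\item[(b)] If $\gamma\theta^2>\omega$, then for every $\eta$ the supremum of $\max_tq_t$ over these weights and over labels is at least
\[
\frac{\gamma\theta^2-\omega}{\omega(\gamma\theta+1)} .
\]
For the frame tasks and $\Pi=C$, this value is approached on every task with labels $\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $[0,(\gamma\omega)^{-1/2})$ the function $c$ has positive derivative and is smaller than $(1+\sqrt{\gamma\omega})^{-2}$. Define $\beta(z)$, analytic near $[0,1]$, by $c(\beta(z))=zc(\beta)$. Substitution shows that $g_t=1+\beta(z)$ and $A=\beta(z)\Pi/(1+\beta(z))$ give the formal solution of \eqref{eq:A} for $z\Lambda$. Only admissibility remains to be proved.

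Let $v_t$ be the vector $v$ placed in block $t$. Relations \eqref{eq:w}--\eqref{eq:f} with $y=v_t$ give
\begin{equation}
\label{eq:gen}
\sum_{j\ge0}z^j\lim_{p\to\infty}\sum_tv_t^\top W^jv_t=\gamma(1+\beta(z))\tr\big(I-\gamma\beta(z)\,\Pi\odot M\big)^{-1}.
\end{equation}
The coefficients are nonnegative because $W$ is positive semidefinite, and the right side is analytic near $[0,1]$. By Pringsheim's theorem, the radius of convergence exceeds one.

Write $W=Y^\top Y$ with $Y=(\Lambda^{1/2}\otimes I)X$, and let $Y_0=(\Lambda^{1/2}\otimes I)N$. We use the following case of \cite[Corollary~2.2, Lemma~2.5]{bbvh}. Let $Y_0$ be a centered Gaussian matrix with dimensions $O(p)$, such that $\E Y_0^\top Y_0$ and $\E Y_0Y_0^\top$ are bounded and the covariance matrix of the entries has norm $O(1/p)$. Then
\[
\|Y_0\|\le\|\E Y_0^\top Y_0\|^{1/2}+\|\E Y_0Y_0^\top\|^{1/2}+o(1)
\]
in probability. Here the right side tends to $\sqrt{c(\beta)}(1+\sqrt{\gamma\omega})<1$.

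The matrix $Y-Y_0$ is bounded and vanishes on the orthogonal complement of the $v_t$. So, for $\xi$ small, any unit eigenvector $e$ of $W$ with eigenvalue above $1-\xi$ satisfies $\sum_t(v_t^\top e)^2\ge c'$ for a constant $c'>0$, with probability tending to one. The existence of such an $e$ would force $\sum_tv_t^\top W^jv_t\ge c'(1-\xi)^j$. For $\xi$ small and $j$ large but fixed, this has vanishing probability by \eqref{eq:gen}.

(b) Take $b=0$ and let $a$ be a top eigenvector of $\Pi\odot M$. By \eqref{eq:m},
\[
h=\frac{\gamma\theta\beta\eta}{1-\gamma\theta\beta}\,a=\frac{\beta\theta}{1+\beta}\,m .
\]
Let $\beta\uparrow1/(\gamma\theta)$, which (a) permits since $\gamma\theta^2>\omega$. Then $\|h\|\to\infty$. Summing \eqref{eq:sigma} over $t$ and using $\Pi^2=\omega\Pi$ and \eqref{eq:phi} gives
\[
\|\sigma\|^2=\frac\omega\theta\|h\|^2+\gamma\omega\beta^2\big((1+o(1))\|h\|^2+\|\sigma\|^2\big).
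\]
Hence $\|h\|^2/\|\sigma\|^2$, which is at most $\max_tq_t$, tends to the stated value. For the frame tasks and $\Pi=C$, the matrix $C\odot C$ has constant row sums $k$, so we may take $a=\mathbf1$. All $h_t$ are then equal. The vector $(\sigma_t^2)_t$ is the image of a constant vector by $(I-\gamma\beta^2C\odot C)^{-1}$, so it is constant too.
\end{proof}

\section{Normalized equations}
\label{ap:norm}

Let $\Lambda$ be admissible. From \eqref{eq:A},
\begin{equation}
\label{eq:inv}
(I+\gamma D_gA)(I-\gamma D_g\Lambda)=I,\qquad \Lambda=A(I+\gamma D_gA)^{-1}.
\end{equation}
Let $S=\{s:\phi_s=0\}$. For $s\in S$, \eqref{eq:phi} gives $a_s=b_s=\sigma_s=0$, and \eqref{eq:sigma} gives $A_{ss'}=0$ for $s'\notin S$. By \eqref{eq:inv}, $\Lambda$ does not couple $S$ to the other tasks, and the scores on $S$ vanish identically. Giving the tasks of $S$ the labels $\pm1$ leaves the other scores unchanged and makes every $\phi_s$ positive. In lower bounds on the error we may therefore assume that all $\phi_s>0$. If then $\sigma_t=0$, row $t$ of $A$ vanishes, and so do row $t$ of $\Lambda$ and the unlabeled scores of task $t$.

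Define
\[
x_t=\frac{m_t}{\sqrt{\phi_t}},\qquad
\chi_t=\frac{\sqrt{\gamma\eta}\,g_t(a_t+h_t)}{\sqrt{\phi_t}},\qquad
R_{ts}=\gamma g_tA_{ts}\sqrt{\phi_s/\phi_t},
\]
and let $R_t$ be row $t$ of $R$. Equations \eqref{eq:m}--\eqref{eq:phi} give
\begin{equation}
\label{eq:x}
x=\sqrt{\gamma\eta}\,\chi+(1-\eta)(R\odot M)x,\qquad \chi_t^2+\|R_t\|^2/\gamma\le1 .
\end{equation}
Write $m_t=\gamma g_t[\eta(a_t+h_t)+(1-\eta)h_t]$ and apply the Cauchy--Schwarz inequality against \eqref{eq:phi}, using $(1-\eta)h_t^2+\sigma_t^2\ge(1-\eta)(h_t^2+\sigma_t^2)$. This gives
\begin{equation}
\label{eq:xq}
x_t^2\le\gamma\eta+\frac{\gamma q_t}{1+q_t}.
\end{equation}
The first term of \eqref{eq:sigma} is at least $h_t^2/M_{tt}$. So, if $R_t\ne0$ and $r=R_t/\|R_t\|$,
\begin{equation}
\label{eq:qx}
\frac{q_t}{1-q_t/M_{tt}}\le\frac{h_t^2}{\sum_sA_{ts}^2\phi_s}=\Big(\sum_sr_sM_{ts}x_s\Big)^2 .
\end{equation}
If $R_t=0$, then $q_t=0$.

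Suppose now that $\Lambda\ge0$. Put $P=\gamma D_\phi^{-1/2}D_g\Lambda D_\phi^{1/2}$ and $G=I+R$. Both are nonnegative, and $G=I+PG$ by \eqref{eq:inv}. The partial sums of $\sum_jP^j$ are thus bounded by $G$. Consequently $P$ has spectral radius less than one, and
\begin{equation}
\label{eq:G}
G=\sum_{j\ge0}P^j,\qquad\text{every row of $G$ has norm at most }\Gamma:=1+\sqrt\gamma .
\end{equation}

\section{Proof of Theorem~\ref{th:error}}

For (i), apply Lemma~\ref{lm:proj}(b) with $\Pi=C$, $\omega=k$ and $\theta=k\lambda$. The resulting value $(k\gamma\lambda^2-1)/(k\gamma\lambda+1)$ tends to $\lambda$, and $q_t\le\lambda$ always holds. The rest of the proof has three steps: an inequality for Green functions, the lower bound on the error, and a matching choice of weights.

\subsection{A first inequality for Green functions}
Let $P\ge0$ and $G$ satisfy \eqref{eq:G}. As in potential theory (see \cite{dms}), call $r\ge0$ \emph{excessive} if $r^\top P\le r^\top$. The rows of $G$ and of $R$ are excessive, since $GP=G-I$ and $RP=R-P$. Define the seminorm
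\[
\|x\|_*=\sup\Big\{\sum_sr_s|x_s|:\ r\text{ excessive},\ \|r\|\le1\Big\}.
\]

\begin{lemma}
\label{lm:green1}
Assume \eqref{eq:F1}, \eqref{eq:F2} and $\Delta:=\rho T^{1/4}\le1$. For every $x\in\R^T$, the vector $\hat x=(G\odot C_0)x$ satisfies
\[
\|\hat x\|_\infty\le K\Gamma\rho\|x\|_*,\qquad
\rho\|\hat x\|_*\le K\Gamma^2\Delta\big(\|x\|_\infty+\rho\|x\|_*\big).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:F1}, because the rows of $G$ are excessive. For the second, fix an excessive $r$ with $\|r\|\le1$. With $\varsigma_s$ the sign of $\hat x_s$,
\[
\sum_sr_s|\hat x_s|=\sum_{s,s'}\varsigma_sr_s\,G_{ss'}(C_0)_{ss'}\,x_{s'} .
\]
Let $\tau=T^{-1/4}$ and $H=((1+\tau)I-P)^{-1}$. Then
\[
G=H+\tau HG,\qquad 0\le H\le G,\qquad \tau r^\top H\le r^\top,
\]
where the last inequality follows from $r^\top H^{-1}\ge\tau r^\top$. By \eqref{eq:F1}, the contribution of $H$ to the sum is at most $K\rho\tau^{-1}\|x\|_*=K\Delta\|x\|_*$.

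The contribution of $\tau HG$ is $\tau\sum_ju_j^\top C_0u_j'$, where $u_j=(\varsigma_sr_sH_{sj})_s$ and $u'_j=(G_{js}x_s)_s$. By \eqref{eq:F2},
\[
|u_j^\top C_0u'_j|\le\|Uu_j\|\|Uu'_j\|+\|u_j\|\|u'_j\|
\le K(\|u_j\|+\rho\|u_j\|_1)(\|u'_j\|+\rho\|u'_j\|_1).
\]
The last factor is at most $\Gamma(\|x\|_\infty+\rho\|x\|_*)$ for every $j$. Moreover,
\[
\sum_j\|u_j\|\le\Big(T\sum_sr_s^2\sum_jG_{sj}^2\Big)^{1/2}\le\Gamma\sqrt T,\qquad
\sum_j\|u_j\|_1\le\frac{\|r\|_1}\tau\le\frac{\sqrt T}\tau .
\]
This contribution is therefore at most $KT^{1/4}\Gamma(\Gamma+\Delta)(\|x\|_\infty+\rho\|x\|_*)$. Add the two contributions and multiply by $\rho$.
\end{proof}

\subsection{Lower bound on the error}
Assume $\gamma_0\lambda^2<1$ and put $\kappa=\lambda\sqrt\gamma$, which eventually stays bounded away from one. In this subsection $K$ may depend on $\lambda$ and $\gamma_0$. All bounds are uniform in $t$, in the admissible $\Lambda\ge0$ and in the labels.

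Since $((R\odot M)x)_t=\lambda R_{tt}x_t+\lambda\hat x_t$, equation \eqref{eq:x} and the Cauchy--Schwarz inequality give
\[
|x_t|\le\sqrt{\gamma\eta+\kappa^2x_t^2}+\lambda|\hat x_t| .
\]
The map $u\mapsto\sqrt{\gamma\eta+\kappa^2u^2}$ is $\kappa$-Lipschitz, with fixed point $x_0=\sqrt{\gamma\eta/(1-\kappa^2)}$. Hence
\begin{equation}
\label{eq:point}
|x_t|\le x_0+\frac{\lambda}{1-\kappa}|\hat x_t| .
\end{equation}
It follows that $\|x\|_*\le\sqrt Tx_0+K\|\hat x\|_*$. We have $\Delta=\delta\sqrt{\log T}\to0$, so Lemma~\ref{lm:green1} applies, and its first bound gives $\|x\|_\infty\le x_0+K\rho\|x\|_*$. Since $\rho\sqrt T\ge1$, its second bound becomes
\[
\rho\|\hat x\|_*\le K\Delta\big(\rho\sqrt Tx_0+\rho\|\hat x\|_*\big).
\]
Absorbing the last term, we obtain
\[
\rho\|\hat x\|_*\le K\Delta\rho\sqrt Tx_0=K\delta(\log T)\sqrt{kx_0^2}\longrightarrow0,
\]
because $\delta\log T\to0$ and $kx_0^2\to\ell/(1-\gamma_0\lambda^2)$.

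The unit vector $r$ of \eqref{eq:qx} is excessive. Use \eqref{eq:point} and \eqref{eq:F1} for $s\neq t$, and then the Cauchy--Schwarz inequality with $\sum_{s\ne t}C_{ts}^2=k-1$:
\[
\Big|\sum_sr_sC_{ts}x_s\Big|\le r_t|x_t|+x_0\sum_{s\ne t}r_s|C_{ts}|+K\rho\|\hat x\|_*
\le\sqrt{x_t^2+(k-1)x_0^2}+o(1).
\]
Together with \eqref{eq:xq}, \eqref{eq:qx} and $\gamma\eta\le x_0^2$, this gives
\[
\frac{q_t}{\lambda(\lambda-q_t)}-\frac{\gamma_0q_t}{1+q_t}\le\frac{\ell}{1-\gamma_0\lambda^2}+o(1).
\]
As a function of $q_t\in[0,\lambda)$, the left side increases from $0$ to $\infty$ with derivative at least $\lambda^{-2}-\gamma_0>0$. So $q_+$ is well defined and $q_t\le q_++o(1)$. This already proves (ii) when $\ell=0$.

\subsection{Matching weights}
Let $\ell>0$, and note that $\eta\to0$. Choose constants $\beta,\beta'\ge0$ that satisfy the conditions of Lemma~\ref{lm:proj}(a) for a single task ($\omega=1$, $\theta=\lambda$) at $\gamma=\gamma_0$. For the target $t$ and all $s\ne t$, set
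\[
\Lambda_{tt}=c(\beta'),\quad \Lambda_{ss}=c(\beta),\quad \Lambda_{ts}=\Lambda_{st}=\xi,\quad a_t=0,\quad a_s=C_{ts},\quad b=0,
\]
with all other weights zero. At $\xi=0$ the tasks decouple and $\Lambda$ is admissible. Keep the tasks fixed and let $\xi\downarrow0$. By the resolvent identity, $\Lambda$ is admissible for small $\xi$, and $A,g,m,h,\sigma,\sqrt\phi$ are Lipschitz in $\xi$.

At $\xi=0$, equations \eqref{eq:m}--\eqref{eq:phi} give $m_s=C_{ts}\bar m$ and $\phi_s=C_{ts}^2\bar\phi$ for $s\ne t$, with
\[
\bar m=\frac{\gamma(1+\beta)\eta}{1-\gamma\lambda\beta},\qquad
\bar\phi=\frac{\gamma(1+\beta)^2\eta\,(1+O(\eta))}{1-\gamma\beta^2},
\]
while $m_t=h_t=\sigma_t=\phi_t=0$. Expanding $A=(I-\gamma\Lambda D_g)^{-1}\Lambda$ gives $A_{ts}=\xi(1+\gamma\beta)(1+\gamma\beta')+O(\xi^2)$ for $s\neq t$. Put
\[
\zeta=\xi(1+\gamma\beta)(1+\gamma\beta')(k-1)\bar m,\qquad \ell'=(k-1)\bar m^2/\bar\phi .
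\]
Since $\sum_{s\ne t}C_{ts}\mu_s=(k-1)\mu_t$, the equations of the target are
\[
h_t=\lambda(\gamma\beta'h_t+\zeta)+O(\xi^2),\qquad
\sigma_t^2=\frac{h_t^2}\lambda+\gamma\beta'^2(h_t^2+\sigma_t^2)+\frac{\zeta^2}{\ell'}+O(\xi^3).
\]
Therefore
\begin{equation}
\label{eq:star}
\lim_{\xi\downarrow0}\frac1{q_t}=\frac1{1-\gamma\beta'^2}\left[\frac1\lambda+\gamma\beta'^2+\frac{(1-\gamma\lambda\beta')^2}{\lambda^2\ell'}\right].
\end{equation}
Along the sequence of the theorem, $\ell'\to\ell(1-\gamma_0\beta^2)/(1-\gamma_0\lambda\beta)^2$.

If $\gamma_0\lambda^2<1$, take $\beta=\lambda$ and $\beta'=(\lambda-q_+)/(1+q_+)<\lambda$. By \eqref{eq:qplus}, $\lambda\ell'\to q_+(1-\gamma_0\lambda\beta')/(\lambda-q_+)$. The last term in the bracket of \eqref{eq:star} then tends to $1/q_+-1/\lambda-\gamma_0\beta'^2(1+q_+)/q_+$, and the whole expression tends to $1/q_+$. This proves (ii).

If $\gamma_0\lambda^2\ge1$, take $\beta'=0$. Every $\beta\in[0,1/(\gamma_0\lambda))$ is allowed and satisfies $\beta<\lambda$, so $\lim\ell'\ge\ell/(1-\gamma_0\lambda\beta)$. This can be made arbitrarily large, and \eqref{eq:star} then approaches $1/\lambda$. This proves (iii). \qed

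\section{Proof of Theorem~\ref{th:price}}

\subsection{Arbitrary tasks}
For any admissible $\Lambda$, inequalities \eqref{eq:qx} and \eqref{eq:xq} give
\begin{equation}
\label{eq:lin}
q_t\le\sum_sM_{ts}^2x_s^2\le\gamma\sum_sM_{ts}^2(\eta+q_s).
\end{equation}
Hence $\|q\|\le\gamma\|M\odot M\|(\eta\sqrt T+\|q\|)$. If $\gamma\|M\odot M\|<1$, then $\|q\|=O(\eta)$ uniformly in the hyperparameters. Thus $\gamma_\pm\ge\|M\odot M\|^{-1}$.

Let $\bar\lambda=\max_tM_{tt}$. Lemma~\ref{lm:proj}(b), applied to $\Pi=I$ and to $\Pi=\mathbf1\mathbf1^\top$, gives
\[
\gamma_+\le\min\Big\{\frac1{\bar\lambda^2},\frac T{\|M\|^2}\Big\}\le\frac{\sqrt T}{\bar\lambda\|M\|}\le\frac{\sqrt T}{\|M\odot M\|}.
\]
The last step is Schur's inequality $\|M\odot M\|\le\bar\lambda\|M\|$. This proves (i). For the frame tasks, $\|M\odot M\|=k\lambda^2$, and Lemma~\ref{lm:proj}(b) with $\Pi=C$ gives $\gamma_\pm\le1/(k\lambda^2)$. Only the lower bound on $\gamma_+$ remains in (ii).

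\subsection{A second inequality for Green functions}
For symmetric Green functions, a time change adapted to the test vector gives a bound without logarithmic loss.

\begin{lemma}
\label{lm:green2}
Assume \eqref{eq:F3}. Let $B$ be symmetric positive definite, and suppose that the off-diagonal entries of $B^{-1}$ are nonpositive. Then
\[
\|B\odot C_0\|\le K\delta\,\|B\odot B\|^{1/2}.
\]
\end{lemma}

\begin{proof}
It suffices to bound $|x^\top(B\odot C_0)x|$ for unit vectors $x$ with no zero entry. Write $x_s=\nu_sz_s$ with $\nu_s=|x_s|^{3/7}$, so that
\[
\Sigma:=\sum_s\nu_s^4=\sum_s|z_s|^3=\sum_s|x_s|^{12/7}\le T^{1/7}.
\]
Let $H=(D_\nu BD_\nu)^{-1}$ and $E_\tau=e^{-\tau H/2}$ for $\tau>0$. The matrix $H$ is positive definite with nonpositive off-diagonal entries, so $E_\tau\ge0$ and $\|E_\tau\|\le1$. Define $u_{\tau,j}=((E_\tau)_{js}z_s)_s$. Since $\int_0^\infty E_\tau^2\,d\tau=H^{-1}$,
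\[
\int_0^\infty\sum_ju_{\tau,j}u_{\tau,j}^\top\,d\tau=D_xBD_x .
\]
Take the trace against $C_0$ and apply \eqref{eq:F3}:
\begin{equation}
\label{eq:heat}
|x^\top(B\odot C_0)x|\le K\delta\Big(\sum_sx_s^2B_{ss}+T^{-1/6}\int_0^\infty\sum_j\|u_{\tau,j}\|_{6/5}^2\,d\tau\Big).
\end{equation}
The first sum is at most $\max_sB_{ss}\le\|B\odot B\|^{1/2}$. For the second, H\"older's inequality and $E_\tau\ge0$ give
\[
\|u_{\tau,j}\|_{6/5}^2\le\Big(\sum_s(E_\tau)_{js}|z_s|^{3/2}\Big)^{4/3}\Big(\sum_s(E_\tau)_{js}^2\Big)^{1/3}.
\]
A second use of H\"older's inequality, with $\|E_\tau\|\le1$, yields
\[
\sum_j\|u_{\tau,j}\|_{6/5}^2\le\Sigma^{2/3}\big(\tr e^{-\tau H}\big)^{1/3}.
\]
Let $F^2=\tr H^{-2}=\sum_{s,s'}\nu_s^2B_{ss'}^2\nu_{s'}^2\le\Sigma\|B\odot B\|$. From $e^{-u}\le K\min\{u^{-2},u^{-4}\}$ and $\tr H^{-4}\le F^4$, we get
\[
\tr e^{-\tau H}\le K\min\{(F/\tau)^2,(F/\tau)^4\}.
\]
The cube root of the right side has integral at most $KF$, because $2/3<1<4/3$. The integral in \eqref{eq:heat} is therefore at most $K\Sigma^{7/6}\|B\odot B\|^{1/2}\le KT^{1/6}\|B\odot B\|^{1/2}$.
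\end{proof}

\subsection{The critical ratio of the frame tasks}
Let $\Lambda\ge0$ be admissible, and set
\[
B=I+\gamma D_g^{1/2}AD_g^{1/2}=\big(I-\gamma D_g^{1/2}\Lambda D_g^{1/2}\big)^{-1}.
\]
This symmetric matrix is conjugate to $G$ by a positive diagonal matrix. Since $P$ has spectral radius less than one, $B$ satisfies the hypotheses of Lemma~\ref{lm:green2}. Also $B\odot B$ is similar to $G\odot G$, whose row sums are at most $\Gamma^2$, so $\|B\odot B\|\le\Gamma^2$.

The same diagonal conjugation turns $R\odot M$ into $\lambda(\operatorname{diag}(R_{tt})+B\odot C_0)$. With $\kappa=\lambda\sqrt\gamma$ as before, the spectral radius of $R\odot M$ is thus at most
\[
\kappa':=\kappa+K\delta(\lambda+\kappa).
\]
If $\kappa<1-K(1+\lambda)\delta$, then $\kappa'<1$. The matrix $I-(1-\eta)R\odot M$ then has determinant at least $(1-\kappa')^T$, and its entries are bounded by $1+\kappa$ by \eqref{eq:x}. By Cramer's rule, its inverse is bounded independently of $\Lambda$, of the labels and of $\eta$. Equation \eqref{eq:x} now gives $\|x\|^2=O(\eta)$, and \eqref{eq:lin} gives $\max_tq_t=O(\eta)$, both uniformly. So $\min_t\varepsilon_+^t\to1/2$ as $\eta\to0$, which proves (ii).

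For (iii), take $k=\lfloor c\sqrt T\rfloor$ and $d=\lfloor T/k\rfloor$, with $c$ small in terms of $\lambda$ and $T$ large, so that $\delta^4\le2c^2$. Complete the $kd$ frame tasks by $T-kd$ tasks whose means have squared norm $\lambda$ and are orthogonal to all other means. This pads $C_0$ with zeros and preserves \eqref{eq:F3} up to a factor $2$. The preceding argument used no other property of $C_0$, so $\gamma_+\ge1/(4\lambda^2)$ for $c$ small enough. Giving zero weights to the added tasks shows that $\gamma_\pm\le1/(k\lambda^2)$. Hence $\gamma_+/\gamma_\pm\ge k/4$. The remaining bounded values of $T$ are covered by $\gamma_+\ge\gamma_\pm$, after decreasing $c_\lambda$. \qed

\end{document}
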